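# The reach of the closed-cone multiplier rule in convex Pareto problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bao and Tammer obtained Lagrange multipliers at a Pareto minimal point $\bar z$ of a set $\Xi$, with no interiority or compactness assumption on the ordering cone $\Theta$, provided that $\operatorname{cone}(\Xi+\Theta-\bar z)$ is closed. We establish limits of this approach when $\Xi+\Theta$ is convex. The hypothesis cannot be weakened if the rule is to survive the addition of one ray to $\Theta$. If $\Xi$ is $\sigma$-compact, and $\Theta$ is either the positive cone of $L^p$, $1<p<\infty$, or a cone with a weakly compact base in a reflexive space, then the Pareto points satisfying the hypothesis lie in countably many finite-dimensional faces. Infinitely many faces of unbounded dimension do occur. In contrast, every infinite-dimensional Banach space carries an order and a convex problem whose Pareto set is an arc of extreme points, all of which satisfy the hypothesis.

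## 1 Introduction

Multiplier rules in vector optimization are usually derived for ordering cones with interior points, which excludes the positive cones of $\ell^p$ and $L^p[0,1]$ for $p<\infty$. Let $Z$ be a real Banach space and $\Theta\subset Z$ an *ordering cone*, that is, a closed, convex and pointed cone. The set of Pareto minimal points of $\Xi\subset Z$ is
$$\operatorname{Min}(\Xi;\Theta):=\{\bar z\in\Xi\mid \Xi\cap(\bar z-\Theta)=\{\bar z\}\}.$$
Such a point is *ideal* if $\Xi\subset\bar z+\Theta$. We say that the *multiplier rule* holds at $\bar z$ if for every $e\in\Theta\setminus\{0\}$ there is $z^*\in Z^*$ with
$$-z^*\in N(\bar z;\Xi+\Theta)\quad\text{and}\quad\langle z^*,e\rangle=1.\tag{1.1}$$
Here $N$ is the limiting normal cone. For convex $\Xi+\Theta$, the inclusion says that $z^*\ge0$ on $\Xi+\Theta-\bar z$.

Multipliers for nonsolid cones were obtained in [1] under sequential normal compactness of $\Theta$, and in [5] under asymptotic compactness. Bao and Tammer [2, Theorem 3.6] need neither property. They prove the rule in Asplund spaces when $\Xi+\Theta$ is locally closed and
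$$\operatorname{cone}(\Xi+\Theta-\bar z)\ \text{ is closed.}\tag{1.2}$$
The same assumption underlies their Theorems 3.8 and 3.10 and both of their applications.

Our aim is to find out, for convex $\Xi+\Theta$, whether (1.2) can be weakened and how many Pareto points it can cover. For one fixed cone, separation shows that the rule is equivalent to Benson proper minimality [3]; see [7] for recent work on that notion. Condition (1.2) gives more. It is equivalent to the validity of the rule for all ordering cones $\Theta+\mathbb R_+d$ that keep $\bar z$ minimal (Theorem 3.1). Hence a bound on the reach of (1.2) applies to every improvement of [2, Theorem 3.6] that retains this stability.

We prove such a bound in the two settings that motivate [2]:

**(L)** $Z=L^p(\mu)$ and $\Theta=L^p_+(\mu)$, where $1<p<\infty$ and $\mu$ is $\sigma$-finite;

**(B)** $Z$ is reflexive and $\Theta$ has a weakly compact base.

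For $\sigma$-compact $\Xi$, the Pareto points satisfying (1.2) lie in countably many finite-dimensional faces. Each of them is ideal or lies on a segment of Pareto points (Theorem 3.4). Two constructions show that this is sharp.

- Neither the number nor the dimension of the faces can be bounded, even for a single compact convex subset of $\ell^p$ (Theorem 3.6).
- In every infinite-dimensional Banach space there is an ordering cone for which both conclusions fail on a compact set. The countability conclusion also fails for weakly compact convex subsets of $\ell^p$ with the natural order (Theorem 3.7).

The closest earlier results belong to convex geometry. Klee [8] characterized finite-dimensional polytopes by the closedness of all their cones of feasible directions. Individual points with this property were studied in finite dimensions by Waksman and Epelman [12]. The infinite-dimensional theory of polyhedrality [6] imposes conditions on the whole boundary of a convex body, while polyhedricity [11] is a substitute for closedness. Theorem 3.4 concerns single points of an infinite-dimensional set that may have no interior. To our knowledge, both this theorem and the existence of an arc of extreme points with closed cones of feasible directions are new.

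Section 2 collects facts on faces and feasible directions. Section 3 contains the bound and the examples. Section 4 draws consequences for mathematical finance and approximation theory.

## 2 Preliminaries

We write $\mathbb B_M$ for the closed unit ball of a space $M$, and $Q^*$ for the set of continuous linear functionals that are nonnegative on a cone $Q$. "Countable" includes finite and empty. For a convex set $A$ and $z\in A$ put
$$R(z)=R(z;A):=\{t(a-z)\mid t\ge0,\ a\in A\},$$
$$L(z):=R(z)\cap(-R(z)),\qquad F(z):=A\cap(z+L(z)).$$
Then $R(z)$ is a convex cone and $F(z)$ is the smallest face of $A$ containing $z$. We call $z$ a *closedness point* of $A$ if $R(z)$ is closed. The *cell* of $z$ is the set $\{z'\in A\mid R(z')=R(z)\}$.

If $A=\Xi+\Theta$ is convex, then $\Theta\subset R(z)$ for all $z\in A$, and
$$\operatorname{Min}(\Xi;\Theta)=\operatorname{Min}(A;\Theta)=\{z\in A\mid R(z)\cap(-\Theta)=\{0\}\}.\tag{2.1}$$

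The first two lemmas use classical arguments; compare [9, Chapter 2].

**Lemma 2.1. (Faces and cells).** *Let $A$ be convex and $z,z'\in A$. Then*
$$z'\in F(z)\iff z-z'\in R(z)\iff R(z')\subset R(z).\tag{2.2}$$
*If $\dim L(z)<\infty$, the cell of $z$ is the interior of $F(z)$ in $z+L(z)$.*

**Proof.** The first equivalence holds because $z'-z\in R(z)$. If $z-z'\in R(z)$, then $z=tz'+(1-t)w$ for some $w\in A$ and $t\in(0,1)$. Thus $z+t(a-z')\in A$ for all $a\in A$, and $R(z')\subset R(z)$. The converse follows from $z-z'\in R(z')$.

Let $\dim L(z)<\infty$. If $R(z')=R(z)$, then $z'\in F(z)$ and all directions of $L(z)$ are feasible at $z'$. Hence $z'$ is interior to $F(z)$ in $z+L(z)$. Conversely, such an interior point satisfies $z'-z\in R(z')$, and (2.2) gives $R(z')=R(z)$. △

By (2.2), two points in the same cell of a convex subset of $A$ are in the same cell of $A$.

**Lemma 2.2. (The finite-dimensional case).** *The closedness points of a convex set $C\subset\mathbb R^m$ form countably many cells.*

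**Proof.** Let $G$ be the cell of a closedness point $z$. Since $R(z)$ is closed, $R(z)^*$ spans $L(z)^\perp$. By Lemma 2.1, the set $G-R(z)^*$ therefore has interior points in $\mathbb R^m$. For $y\in G$ and $\lambda\in R(z)^*=R(y)^*$, the unique point of $\operatorname{cl}C$ nearest to $y-\lambda$ is $y$. So the sets $G-R(z)^*$ belonging to different cells are disjoint, and there are only countably many. △

**Lemma 2.3. (Local agreement with the cone).** *Let a convex subset $A$ of a Banach space be the union of closed sets $A_n$, $n\in\mathbb N$. For each closedness point $z$ of $A$ there are $n$ and an open ball $U$ such that*
$$\emptyset\ne(z+R(z))\cap U\subset A_n.$$

**Proof.** The complete metric space $R(z)$ is the union of the closed sets $k(A_n-z)$, $k,n\in\mathbb N$. By Baire's theorem one of them has interior points in $R(z)$. Now divide by $k$. △

We also use three published facts.

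**(F1)** A finite-dimensional compact convex set, all of whose points are closedness points, is a polytope [8].

**(F2)** A separable reflexive space has an equivalent norm for which $\frac12\|\cdot\|^2$ is continuously Fréchet differentiable [4, Chapter II]. Its derivative $J$ satisfies $\|Jv\|=\|v\|$ and $\langle Jv,v\rangle=\|v\|^2$.

**(F3)** Let $1<p<\infty$ and $r=\min\{p,2\}$, and let $j$ be the derivative of $\|\cdot\|^r$ on $L^p$. There is $c_0$ such that $\|y+x\|^r\le\|y\|^r+\langle j(y),x\rangle+c_0\|x\|^r$ for all $x,y\in L^p$ [13].

In setting (L) we may and do assume that $\mu$ is a probability measure, since a change of density preserves norm and order.

## 3 Main Results

We begin with the sense in which (1.2) cannot be weakened. For $d\in Z$ put $\Theta_d:=\Theta+\mathbb R_+d$.

**Theorem 3.1. (Optimality of the closedness condition).** *Let $A=\Xi+\Theta$ be convex and $\bar z\in\operatorname{Min}(\Xi;\Theta)$. Then (1.2) holds if and only if the multiplier rule holds at $\bar z$ for $(\Xi,\Theta_d)$ whenever $\Theta_d$ is an ordering cone and $\bar z\in\operatorname{Min}(\Xi;\Theta_d)$.*

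**Proof.** If $Q$ is a closed convex cone and $-d\notin Q$, then $Q+\mathbb R_+d$ is closed. Indeed, if $q_k+t_kd$ converges with $q_k\in Q$ and $t_k\ge0$, then $(t_k)$ is bounded, for otherwise division by $t_k$ gives $-d\in Q$.

Suppose that $R:=R(\bar z;A)$ is closed, and take $d$ as in the statement. By (2.1), the cone $R(\bar z;\Xi+\Theta_d)=R+\mathbb R_+d$ meets $-\Theta_d$ only at $0$. In particular $d=0$ or $-d\notin R$, so this cone is closed. Separating it from $-e$, where $e\in\Theta_d\setminus\{0\}$, gives the multiplier.

Conversely, suppose that $-d\in(\operatorname{cl}R)\setminus R$. Since $-d\notin\Theta$, the cone $\Theta_d$ is closed and pointed. If $-\theta-td\in R$ with $\theta\in\Theta$ and $t\ge0$, then $-td\in R$. Hence $t=0$, and then $\theta=0$ by (2.1). Thus $\bar z\in\operatorname{Min}(\Xi;\Theta_d)$. A multiplier for $e=d$ would be nonnegative on $\operatorname{cl}R$ and equal to $-1$ at $-d$, which is impossible. △

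The proof of Lemma 2.2 breaks down in infinite dimensions, where normal cones may have empty relative interior. In setting (L) the next two lemmas provide a reduction to finite dimensions.

**Lemma 3.2. (Covering by flat pieces).** *Let $A$ be a convex $F_\sigma$ subset of a separable Banach space. Its closedness points are covered by countably many sets $z_i+M_i$, where each $M_i$ is a closed subspace and $A$ contains a translate of $\rho_i\mathbb B_{M_i}$ for some $\rho_i>0$.*

**Proof.** Fix a countable base consisting of open balls. For $U$ in this base, let $E_U$ be the set of closedness points $z$ with
$$\emptyset\ne A\cap U=(z+R(z))\cap U.\tag{3.1}$$
By Lemma 2.3 these sets cover all closedness points. Fix $U$ with $E_U\ne\emptyset$. By (3.1), the convex set $C:=A\cap U$ is closed in $U$. Put $M_0:=\operatorname{span}(E_U-E_U)$ and $M:=\operatorname{cl}M_0$, so that $E_U$ lies in a translate of $M$.

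Let $b\in C$ and $z\in E_U$. For small $|s|$, the point $b+s(b-z)$ belongs to $(z+R(z))\cap U=C$. The directions $h$ such that $b+sh\in C$ for all small $|s|$ form a linear space, by convexity. This space contains $b-E_U$, and hence $M_0$.

Fix $a\in C$ and $h\in M_0$. The nonempty set $\{s\mid a+sh\in C\}$ is thus both open and closed in the interval $\{s\mid a+sh\in U\}$, so the two sets coincide. Hence $(a+M_0)\cap U\subset C$. As $C$ is closed in $U$, we get $(a+M)\cap U\subset A$. △

**Lemma 3.3. (Balls above a compact set).** *In setting (L), let $K$ be compact and let $M$ be a closed subspace with $\mathbb B_M\subset K+\Theta$. Then $\dim M<\infty$.*

**Proof.** Otherwise $M$ contains a weakly null sequence of unit vectors $x_n$. The hypothesis, applied to $\pm x_n$, gives $|x_n|\le|k_n|+|k_n'|$ with $k_n,k_n'\in K$. So the functions $|x_n|^p$ are uniformly integrable, and $(x_n)$ does not tend to $0$ in measure. After changing signs and passing to a subsequence, there is $\delta>0$ such that the sets
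$$E_n:=\{x_n\le-\delta\}$$
have measure at least $\delta$, and $1_{E_n}\to g$ weakly in $(L^p)^*$. Then $0\le g\le1$ and $g\ne0$.

Choose $T>0$ with $T\mu(g>0)^{1/p}>\max_{k\in K}\|k\|$. For no $k\in K$ does $(k+T)^+$ vanish almost everywhere on $\{g>0\}$. With $r$ and $c_0$ from (F3), put $c:=c_0+1$ and choose $m\in\mathbb N$ with $\delta m\ge T(cm)^{1/r}$.

We select $n_1<\dots<n_m$ so that $y_i:=x_{n_1}+\dots+x_{n_i}$ and $G_i:=E_{n_1}\cap\dots\cap E_{n_i}$ satisfy
$$\|y_i\|^r\le ci,\qquad\min_{k\in K}\int_{G_i}g^{m-i}(k+T)^+\,d\mu>0.\tag{3.2}$$
Here $y_0=0$, $G_0$ is the whole space and $g^0=1$. For $i=0$, (3.2) follows from the choice of $T$ and the compactness of $K$.

Assume (3.2) for some $i<m$. By (F3) and weak convergence, $\|y_i+x_n\|^r\le c(i+1)$ for large $n$. The functions $1_{G_i}g^{m-i-1}(k+T)^+$, $k\in K$, form a compact subset of $L^p$, on which the functionals $1_{E_n}$ converge uniformly to $g$. Thus every sufficiently large $n$ can serve as $n_{i+1}$.

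Now $y:=(cm)^{-1/r}y_m$ belongs to $\mathbb B_M$, and $y\le-T$ on $G_m$. Some $k\in K$ satisfies $k\le y$. Then $(k+T)^+=0$ on $G_m$, contrary to (3.2). △

We can now prove the main bound.

**Theorem 3.4. (The reach of the closedness condition).** *Assume (L) or (B). Let $\Xi$ be $\sigma$-compact and let $A=\Xi+\Theta$ be convex. Denote by $E$ the set of points of $\operatorname{Min}(\Xi;\Theta)$ satisfying (1.2). Then:*

*(i) $E$ is the union of the relative interiors of countably many finite-dimensional faces of $A$, each contained in $\operatorname{Min}(\Xi;\Theta)$.*

*(ii) Every nonideal point of $E$ is an endpoint of a nondegenerate segment contained in $\operatorname{Min}(\Xi;\Theta)$.*

**Proof.** Write $\Xi=\bigcup_nK_n$ with $K_n$ compact. Then $A$ is the union of the closed sets $K_n+\Theta$.

*Step 1: reduction of (i) to counting cells.* Let $z\in E$. By (2.1) and (2.2), its cell lies in $E$, and $F(z)\subset\operatorname{Min}(\Xi;\Theta)\subset\Xi$. So the Banach space $L(z)$ is contained in the $\sigma$-compact set $\operatorname{cone}(\Xi-z)$, and it is finite-dimensional by Baire's theorem. By Lemma 2.1, it remains to show that $E$ consists of countably many cells.

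Let $Z_0$ be the closed span of $\Xi$. It is separable, and
$$A_0:=A\cap Z_0=\Xi+(\Theta\cap Z_0),\qquad R(z;A_0)=R(z;A)\cap Z_0.$$
It suffices to show that $E$ meets only countably many cells of $A_0$.

*Step 2: proof of (i) under (L).* Apply Lemma 3.2 to $A_0$. For each resulting subspace $M_i$, a translate of a ball of $M_i$ is covered by the sets $K_n+\Theta$. Baire's theorem, a translation and a dilation give $\mathbb B_{M_i}\subset K+\Theta$ for some compact $K$. By Lemma 3.3, $\dim M_i<\infty$.

Thus $E$ is covered by countably many finite-dimensional affine subspaces $Y$. Every point of $E\cap Y$ is a closedness point of $A_0\cap Y$, and Lemma 2.2 finishes this case.

*Step 3: an interior multiplier under (B).* Separating the base from $0$ gives a functional that majorizes the norm on $\Theta$. Hence $\operatorname{int}\Theta^*\ne\emptyset$. For every $z\in E$,
$$R(z)^*\cap\operatorname{int}\Theta^*\ne\emptyset.\tag{3.3}$$
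Otherwise separation and reflexivity give $v\in Z\setminus\{0\}$ that is nonnegative on $R(z)^*$ and nonpositive on $\Theta^*$. Since $R(z)$ and $\Theta$ are closed, $v\in R(z)\cap(-\Theta)$, contrary to (2.1).

*Step 4: proof of (i) under (B).* Restricting the functional of Step 3 to $Z_0$ shows that (3.3) also holds for $Z_0$, $\Theta\cap Z_0$ and $A_0$. In this step we may therefore assume that $Z=Z_0$, with the norm of (F2). Fix a countable dense set $D\subset Z^*$.

Let $z\in E$ and $R:=R(z)$. Choose $\lambda_0\in R^*$ and $\rho>0$ with $\lambda_0+2\rho\mathbb B_{Z^*}\subset\operatorname{int}\Theta^*$. Given $x^*\in\lambda_0+\rho\mathbb B_{Z^*}$, let $v$ minimize $\langle x^*,\cdot\rangle+\frac12\|\cdot\|^2$ over the closed convex cone $R$. Then
$$\lambda:=x^*+Jv\in R^*,\qquad\langle\lambda,v\rangle=0.$$
Consequently $\|v\|^2=-\langle x^*,v\rangle\le\rho\|v\|$. Hence $\|\lambda-\lambda_0\|\le2\rho$, and $\lambda$ is strictly positive on $\Theta\setminus\{0\}$.

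Write $v=t(\xi-z)+\theta$ with $t\ge0$, $\xi\in\Xi$ and $\theta\in\Theta$. The functional $\lambda$ is nonnegative on both summands and vanishes on their sum, so $\theta=0$. We have shown that
$$\lambda_0+\rho\mathbb B_{Z^*}\subset R^*-J\big(\operatorname{cone}(\Xi-z)\big).$$
The set $J(\operatorname{cone}(\Xi-z))$ is $\sigma$-compact. By Baire's theorem, a translation and a dilation, $2\mathbb B_{Z^*}\subset R^*+C$ for some compact $C\subset Z^*$. Applying this to a functional of norm $2$ with value $-2\|w\|$ at $w\in R$, we obtain $2\|w\|\le\max_{c\in C}|\langle c,w\rangle|$. Choose a $1$-net $c_1,\dots,c_m\in D$ for $C$. The operator $P=(c_1,\dots,c_m):Z\to\mathbb R^m$ satisfies
$$\|w\|\le\|Pw\|_\infty\quad\text{for all }w\in R(z).\tag{3.4}$$

There are countably many operators of this form. Fix one, and consider the points $z\in E$ satisfying (3.4). By (3.4) and reflexivity, the cone $P(R(z))=R(Pz;P(A))$ is closed. By Lemma 2.2, the images $Pz$ lie in countably many cells of $P(A)$.

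Suppose that two such images $Pz$ and $Pz'$ lie in the same cell. Then $P(z-z')=Pw$ for some $w\in R(z)$. The vector $w+z'-z$ lies in $R(z)\cap\ker P$, which is $\{0\}$ by (3.4). Hence $z-z'\in R(z)$, and by symmetry $z'-z\in R(z')$. So $z$ and $z'$ lie in the same cell of $A$. This proves (i).

*Step 5: proof of (ii).* Let $z\in E$ be nonideal, put $R:=R(z)$, and choose $v\in R\setminus\Theta$. We claim that the closed convex set $S:=R\cap(v-\Theta)$ is bounded.

Under (B), take $\lambda_0$ in the set (3.3). Then $v-\theta\in R$ implies $\langle\lambda_0,\theta\rangle\le\langle\lambda_0,v\rangle$, which bounds $\|\theta\|$ for $\theta\in\Theta$.

Under (L), take $n$ and $U$ from Lemma 2.3 and a point $a\in(z+R)\cap U$. For small $\rho>0$ we have $a+(R\cap\rho\mathbb B_Z)\subset K_n+\Theta$. Hence $R\cap2\mathbb B_Z\subset K+\Theta$ for some compact $K$. Suppose that $v-\theta_i\in S$ and $\|\theta_i\|\to\infty$. For large $i$, the unit vectors $u_i:=\theta_i/\|\theta_i\|$ satisfy
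$$0\le u_i\le v/\|\theta_i\|-k_i\quad\text{with }k_i\in K.$$
The functions $u_i^p$ are therefore uniformly integrable, which gives $\liminf_i\int u_i\,d\mu>0$. A weak cluster point $u$ of $(u_i)$ lies in $\Theta\setminus\{0\}$, and $-u\in R$. This contradicts (2.1) and proves the claim.

In both settings $S$ is weakly compact, and there is a functional that is strictly positive on $\Theta\setminus\{0\}$. Let $w$ minimize it over $S$. Then $w\in\operatorname{Min}(R;\Theta)$, and $w\ne0$ because $v\notin\Theta$. For small $t>0$, the point $z+tw$ belongs to $A$ and is minimal in the larger set $z+R$. It is therefore minimal in $A$. △

**Corollary 3.5. (Lower bound for the exceptional set).** *Under the assumptions of Theorem 3.4, the following hold.*

*(i) For every Pareto point $\bar z$ outside countably many finite-dimensional faces of $A$, there is an ordering cone $\Theta_d$ for which $\bar z$ is still minimal and the multiplier rule fails.*

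*(ii) If $\Xi$ is compact and (1.2) holds at all Pareto points, then $\operatorname{Min}(\Xi;\Theta)$ is a countable union of finite-dimensional polytopes.*

**Proof.** Part (i) combines Theorems 3.1 and 3.4. In (ii), $A$ is closed, so each face $F(z)\subset\Xi$ from Theorem 3.4 is compact. For $z'\in F(z)$, the cone $R(z';F(z))=R(z';A)\cap L(z)$ is closed. Now apply (F1). △

The first example shows that the conclusion about faces cannot be strengthened to a finite bound.

**Theorem 3.6. (Infinitely many faces of unbounded dimension).** *Let $1<p<\infty$ and $\Theta=\ell^p_+$. There is a compact convex set $\Xi\subset\ell^p$ such that (1.2) holds at every Pareto point and $\operatorname{Min}(\Xi;\Theta)=\bigcup_{n\ge1}\Delta_n$. Here $\Delta_n$ is an $n$-dimensional simplex, and distinct simplices meet only at $0$.*

**Proof.** Split $\mathbb N$ into consecutive blocks $I_n$ with $|I_n|=n$, and put $u:=(2^{-k})_k$. For $i\in I_n$ define $a^i\in\ell^p$ by
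$$a^i_i:=-u_i,\qquad a^i_k:=0\ \ (k\in I_n\setminus\{i\}),\qquad a^i_k:=u_k\ \ (k\notin I_n).$$
Then $a^i\to a^\infty:=u$, so the convex set
$$\Xi:=\Big\{\sum_{i\in\mathbb N\cup\{\infty\}}s_ia^i\ \Big|\ s_i\ge0,\ \sum_is_i\le1\Big\}$$
is compact. Put $\Delta_n:=\operatorname{conv}(\{0\}\cup\{a^i\mid i\in I_n\})$. For $x=\sum_is_ia^i\in\Xi$ we have
$$x_k/u_k\ge-s_k\ \text{ for all }k,\qquad\lim_kx_k/u_k=\sum_is_i.\tag{3.5}$$

Suppose that $x\le z=\sum_{i\in I_n}t_ia^i\in\Delta_n$. By (3.5), $s_i\ge t_i$ on $I_n$ and $\sum_is_i\le\sum_it_i$. Hence $x=z$, and $\Delta_n$ consists of Pareto points.

There are no others. If $s_\infty>0$, a small multiple of $u$ can be subtracted from $x$ within $\Xi$. If $s_i,s_j>0$ for indices in different blocks, the same is true of $a^i+a^j\in\Theta\setminus\{0\}$. A nonzero point of $\Delta_n$ has a negative coordinate in $I_n$ and none elsewhere, so the simplices meet only at $0$.

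Fix $z\in\Delta_n$, and let $K$ be the compact convex set of points $\sum_{i\notin I_n}s_ia^i$ with $s_i\ge0$ and $\sum_is_i=1$. It misses $\operatorname{span}\Delta_n$. Indeed, a common point equals $u$ on $I_n$, so it is $-\sum_{i\in I_n}a^i$, which violates the limit in (3.5). Since $\Xi=\operatorname{conv}(\Delta_n\cup K)$,
$$R(z;\Xi+\Theta)=R(z;\Delta_n)+\operatorname{cone}(K-z)+\Theta.$$

Let $v_k+t_k(q_k-z)+\theta_k$ be a convergent sequence decomposed in this way. If $\|v_k\|+t_k$ were unbounded, normalization and compactness would give
$$v+t(q-z)+\theta=0,\qquad\|v\|+t=1,$$
with $v\in R(z;\Delta_n)$, $t\ge0$, $q\in K$ and $\theta\in\Theta$. Minimality of $z$ forces $\theta=0$. Then $t=0$, because $q\notin\operatorname{span}\Delta_n$, and so $v=0$, a contradiction. Hence $\|v_k\|+t_k$ is bounded. Passing to convergent subsequences shows that the limit lies in $R(z;\Xi+\Theta)$. △

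The second example shows that for general cones, (1.2) does not force the Pareto set to contain any segment. It uses the summands of Takagi's function [10] as coordinates.

**Theorem 3.7. (An arc of extreme closedness points).** *Every infinite-dimensional Banach space $Z$ admits an ordering cone $\Theta_0$ and a continuous injective map $f:[0,1]\to Z$ with the following properties, where $\Gamma:=f([0,1])$.*

*(i) The set $A:=\Gamma+\Theta_0$ is closed and convex, and $\operatorname{Min}(\Gamma;\Theta_0)=\Gamma$.*

*(ii) Every point of $\Gamma$ is both an extreme point and a closedness point of $A$.*

*For $Z=c_0$, the map $f$ can be taken Lipschitz. For $Z=\ell^p$, $1<p<\infty$, there is a weakly compact convex set $\Xi$ for which the conclusion of Theorem 3.4(i) fails, both with $\Theta=\ell^p_+$ and with $\Theta$ a ray.*

**Proof.** Let $(e_m)$ be a normalized basic sequence in $Z$, with closed span $Z_0$. In $c_0$ and $\ell^p$ take the usual basis. Identify the elements of $Z_0$ with their coordinate sequences, which tend to $0$.

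*The cone.* For an arbitrary real sequence $y$ define linear forms by
$$\sigma_1(y):=y_1,\qquad\sigma_2(y):=y_2,\qquad\sigma_m(y):=y_m+m\sum_{k<m}\sigma_k(y)\quad(m\ge3).$$
Put $\Lambda:=\{y\in\mathbb R^{\mathbb N}\mid\sigma_m(y)\ge0\text{ for all }m\}$ and $\Theta_0:=\Lambda\cap Z_0$. The forms $\sigma_m$ are continuous on $Z_0$ and vanish simultaneously only at $0$. So $\Theta_0$ is an ordering cone, and it contains all nonnegative sequences of $Z_0$. We shall use the following property.

**(S)** *If $y\in\Lambda\setminus\{0\}$ and $c>0$, there is $n$ such that $\Lambda$ contains every sequence $y'$ with $y'_m=y_m$ for $m\le n$ and $|y'_m|\le c$ for $m>n$.*

To prove it, choose $j$ with $\beta:=\sigma_j(y)>0$ and take $n\ge\max\{2,j,c/\beta\}$. Then $\sigma_m(y')=\sigma_m(y)$ for $m\le n$. Induction gives $\sigma_m(y')\ge-c+m\beta\ge0$ for $m>n$.

*The curve.* Put
$$f_1(t):=t,\qquad f_2(t):=-t,\qquad f_m(t):=-\operatorname{dist}(t,2^{3-m}\mathbb Z)\quad(m\ge3).$$
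The series $f:=\sum_mf_me_m$ converges uniformly on $[0,1]$. Each $f_m$ is piecewise affine with slopes $\pm1$, so $f$ is Lipschitz when $Z=c_0$.

Let $g_m:=\sigma_m\circ f$, and for $m\ge3$ let $D_m:=2^{3-m}\mathbb Z\cap(0,1)$. Note that $D_3=\emptyset$. We claim that each $g_m$ is convex, and that for $m\ge3$ its slope jumps by at least $2$ at every point of $D_{m+1}\setminus D_m$.

The functions $g_1$ and $g_2$ are affine. For $m\ge3$, the slope of $f_m$ jumps by $-2$ on $D_m$, by $+2$ on $D_{m+1}\setminus D_m$, and nowhere else in $(0,1)$. By induction, $\sum_{k<m}g_k$ is convex and its slope jumps by at least $2$ on $D_m$. The claim now follows from $g_m=f_m+m\sum_{k<m}g_k$.

Convexity of all $g_m$ gives convexity of $A$, and compactness of $\Gamma$ gives closedness. The first two coordinates show that distinct points of $\Gamma$ are incomparable. This proves (i).

*Extremality.* Suppose that $2f(t)=f(s)+\theta+f(s')+\theta'$ with $\theta,\theta'\in\Theta_0$. The first two coordinates give $2t=s+s'$. Moreover $2g_m(t)\ge g_m(s)+g_m(s')$, so every $g_m$ is affine between $s$ and $s'$. As $\bigcup_mD_m$ is dense, $s=s'=t$. Pointedness then gives $\theta=\theta'=0$.

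*Closedness.* Fix $t\in[0,1]$ and let
$$v^k=\alpha_k\big(f(s_k)-f(t)\big)+\theta^k\to v,\qquad\alpha_k\ge0,\quad s_k\in[0,1],\quad\theta^k\in\Theta_0.$$
The numbers $\tau_k:=\alpha_k(s_k-t)$ satisfy $-v_2^k\le\tau_k\le v_1^k$. Along a subsequence they converge to some $\tau$, which is a feasible direction for $[0,1]$ at $t$. Convexity gives $\sigma_m(v^k)\ge g_m'(t;\tau_k)$, where the prime denotes the one-sided directional derivative. In the limit,
$$\sigma_m(v)\ge g_m'(t;\tau)=\sigma_m(d)\quad\text{for all }m,\qquad\text{where }d:=\big(f_m'(t;\tau)\big)_m.$$
Thus $v-d\in\Lambda$. If $\tau=0$, then $v\in\Theta_0\subset R(f(t))$.

Let $\tau\ne0$. Since $|d_m|=|\tau|$ for all $m$ while $v_m\to0$, we have $v-d\ne0$. Apply (S) to $y=v-d$ and $c=\sup_m|v_m|+|\tau|$, obtaining $n$. For small $h>0$, the vector
$$q:=h^{-1}\big(f(t+h\tau)-f(t)\big)\in R(f(t))$$
satisfies $q_m=d_m$ for $m\le n$ and $|q_m|\le|\tau|$ for all $m$. By (S), $v-q\in\Lambda\cap Z_0=\Theta_0$. Hence $v\in R(f(t))$, and (ii) is proved.

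*The weakly compact set.* Let $Z=\ell^p$ and $\Xi:=A\cap\rho\mathbb B_Z$ with $\rho>\max_t\|f(t)\|$. For $\Theta=\ell^p_+$ or $\Theta=\mathbb R_+e_1$ we have $\Theta\subset\Theta_0$, and so $\Xi\subset\Xi+\Theta\subset A$. These three sets agree near $\Gamma$. Every point of $\Gamma$ is therefore a Pareto point of $\Xi$ that satisfies (1.2) and is extreme in $\Xi+\Theta$. Each is a cell by itself, so there are uncountably many cells. △

**Remark 3.8. (The role of the assumptions).** By Lemma 2.2 and Theorem 3.7, the conclusion of Theorem 3.4(i) holds for all ordering cones of $Z$ if and only if $\dim Z<\infty$.

Convexity is also essential. The quarter circle $\{z\in\mathbb R^2_+\mid\|z\|_2=1\}$, ordered by $\mathbb R^2_+$, satisfies (1.2) at every point other than its endpoints, although it contains no segment.

Finally, our bound does not restrict the directional condition of [2, Theorem 3.1], which refers to one fixed order.

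## 4 Applications

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to }x\in\Omega,\tag{4.1}$$
where $\Omega\subset\mathbb R^n$ is closed and convex and $f:\Omega\to Z$ is continuous. Assume that $f$ is *$\Theta$-convex*, that is,
$$tf(x)+(1-t)f(x')-f\big(tx+(1-t)x'\big)\in\Theta\quad\text{for all }x,x'\in\Omega,\ t\in[0,1].\tag{4.2}$$

**Corollary 4.1. (Convex problems in finitely many variables).** *Assume (L) or (B). The Pareto minimizers $\bar x$ of (4.1) at which $\operatorname{cone}(f(\Omega)+\Theta-f(\bar x))$ is closed form a countable union of convex sets, on each of which $f$ is affine. If $f$ is affine on no nondegenerate segment, then $f(\bar x)$ is ideal for every such minimizer.*

**Proof.** The set $\Xi=f(\Omega)$ is $\sigma$-compact and $\Xi+\Theta$ is convex. If the segment $[f(x),f(x')]$ consists of Pareto points, the vector in (4.2) vanishes for all $t$, so $f$ is affine on $[x,x']$. Hence the preimage of each cell in Theorem 3.4(i) is convex, and $f$ is affine on it. The last assertion follows in the same way from Theorem 3.4(ii). △

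### 4.1 Mathematical finance

Order $L^2$ by its positive cone. Let $S_1,\dots,S_n\in L^2$ be asset gains and let $c$ be a continuous convex transaction cost. The loss of a portfolio $x\in\Omega$ is
$$f(x)=c(x)\mathbf 1-\sum_{i=1}^nx_iS_i.$$
If $c$ is strictly convex, then $f$ is affine on no nondegenerate segment. By Corollary 4.1, the hypothesis of [2, Corollary 4.1] then fails at every efficient position, unless one portfolio is almost surely at least as good as each of the others.

### 4.2 Approximation theory

Theorem 4.4 of [2] treats, in setting (B), objectives of the form
$$f(x)=g(x)+\sum_i\alpha_i\,|||A_ix-a^i|||$$
with a vector-valued norm and $\alpha_i\ge0$. Suppose that the decision space is finite-dimensional, $\Omega$ is closed and convex, $g$ is continuous and $\Theta$-convex, and the norm is continuous. By Corollary 4.1, that theorem applies only on countably many convex sets on which $f$ is affine. Since $\Theta$ is pointed, every summand of $f$ is affine on these sets as well.

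For example, take three noncollinear points $b^1,b^2,b^3\in\mathbb R^2$ and the location problem
$$f(x)=\big(\|x-b^1\|_2,\ \|x-b^2\|_2,\ \|x-b^3\|_2\big),\qquad\Omega=\mathbb R^2,\quad\Theta=\mathbb R^3_+.$$
The $i$-th component can be affine only on segments whose line passes through $b^i$, and there is no ideal point. So the closedness condition fails at every Pareto minimizer. By Theorem 3.1, so does every sufficient condition for the multiplier rule that remains sufficient when a ray preserving minimality is added to the ordering cone.
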